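# Unconditional Lower Bounds on Coordination Rounds for Separable Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the number of coordination rounds needed by any decomposition method. Only the number of bits published per round is restricted; the subproblems and the content of the messages are arbitrary. Consider an even number of smooth, strongly convex blocks with condition number $\kappa$, coupled by $m$ resource balances. As $m\to\infty$, with between $m^2$ and $2^{o(m)}$ bits per round, the best worst-case primal-dual error reduction after $t$ rounds tends to exactly $((\sqrt\kappa-1)/(\sqrt\kappa+1))^t$. The over-relaxed separable augmented Lagrangian algorithm with a quadratic penalty attains this value. For two-block $\ell_1$ programs of polynomial size with entries in $\{0,\pm1\}$, and polynomial-size messages, estimating the optimal value within a factor of two takes $m^{1/3}$ rounds, up to logarithmic factors. Exact two-block linear feasibility needs $\Omega(m/\log m)$ rounds of polynomial-size messages.

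## 1. Introduction

A decomposition method solves a large problem by alternating between independent work in the subsystems and an exchange of information among them [1]. When the subsystems are autonomous or run on different processors, the number of exchanges is a basic measure of cost. There are three natural ways to try to reduce it:

(i) changing the subproblems, for example by using a nonquadratic modified Lagrangian;

(ii) exchanging more information, such as Hessians, scaling matrices or bundles of cuts;

(iii) improving the coordination step, for example by Newton's method or by acceleration.

Hamdi and Mukheimer [2] follow the first route. They start from the separable augmented Lagrangian algorithm (SALA) of [3] and replace its quadratic term by a nonlinear rescaling, so that the subproblems are both separable and twice differentiable. This raises the question of how much can be gained by any modification of SALA.

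Our objective is to answer this question without assuming anything about the form of the method. The blocks may compute anything and may publish any $B$ bits per round. With $m$ coupling constraints, we prove the following results.

* **Smooth, strongly convex blocks.** Suppose that an even number of blocks, with Hessians between $\mu I$ and $LI$, are coupled by $\sum_i x_i=0$. Put $\kappa=L/\mu$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For each fixed $t$, the minimax error after $t$ rounds, in the primal-dual norm (3.1), tends to $q^t$ when $m\to\infty$ and $m^2\le B\le 2^{o(m)}$. Over-relaxed SALA attains it (Theorems 4.2 and 4.3). For $\kappa\ge4$ and $\varepsilon\le1/2$, a dimension of order $\kappa^{3/2}\ln^2(\kappa B/\varepsilon)$ already forces $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ rounds for accuracy $\varepsilon$.
* **General convex blocks.** With the same coupling and in sufficiently high dimension, the optimal fixed-point residual has order $1/t$ (Corollary 4.4).
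* **Linear programs with two blocks.** Estimating the value of an $\ell_1$ program within a factor of two needs $\Omega((m/\ln(mB))^{1/3})$ rounds. The exponent $1/3$ is sharp for instances and messages of polynomial size (Theorem 5.1). Exact feasibility needs $\Omega(m/\ln(mB))$ rounds (Theorem 5.2).

Earlier lower bounds have one of two limitations.

The first is a restriction on the method. Arjevani and Shamir [4] proved an $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ bound under a structural assumption on the local computations. Without that assumption they treated a single round. The bounds in [5–8] concern oracle models, in which the data are examined only at selected points. They do not apply to a block that inspects its entire cost function and sends a summary of it. The standard quadratic examples cannot help here, since one exchange of Hessians solves them.

The second is that bounds for unrestricted protocols mostly concern the total number of bits [9–11]. They say nothing about rounds once a single round may carry that many bits. The closest results known to us are those of Guha and McGregor [12] and Assadi, Karpov and Zhang [13]. They embed problems of pointer-chasing type in low-dimensional linear programs, and obtain round bounds that are at most logarithmic in the number of constraints. Assadi, Chen and Khanna [14] obtain polynomial bounds for graph problems, but for subquadratic memory. To our knowledge, the bounds below are the first that are polynomial in $m$ for arbitrary methods with messages of any polynomial size.

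The construction combines several known ingredients: the pointer-chasing argument of Nisan and Wigderson [15], the splitting of a chain into odd and even links [4], nearly orthogonal vectors as in [5], and smooth convex interpolation [16]. Interpolation was used for exact oracle lower bounds in [17]. The new step is to place many candidate links in a space of logarithmic dimension, at an arbitrarily small loss in the contraction factor. A block knows all its links, but it does not know which one the solution uses.

The paper is organized as follows. Section 2 defines protocols and proves the pointer-chasing principle. Section 3 recalls SALA and its rate. Section 4 proves its optimality, and Section 5 treats linear programs.

## 2. Pointer-Chasing Principle

A *protocol* with $t\ge0$ rounds of $B\ge1$ bits is a procedure with the following properties.

(P1) Each block knows its own data and the public parameters of the problem.

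(P2) In each round the blocks simultaneously publish bit strings of prescribed lengths, with total length at most $B$. A block's string is an arbitrary function of its data, the earlier strings and a shared random source.

(P3) The output is an arbitrary function of the published strings and the random source.

A coordinator has no private data, so every block can reproduce its replies. These replies may therefore have any length. Price-directive methods, resource-directive methods and the method of [2] are all protocols once their messages are written in finite precision.

Throughout, $|\cdot|$ is the Euclidean norm, and $C,c_0$ are positive absolute constants.

Fix integers $N,B\ge1$ and a number $\eta\in(0,1/4]$. Put

$$M=2\lceil NB/\eta\rceil^{20},\qquad d=\lceil10\eta^{-2}\ln M\rceil\le C\eta^{-2}\ln(NB/\eta).\tag{2.1}$$

Let $h_1,\dots,h_N$ be independent, uniformly random maps from $\mathbb Z_M$ to itself. Block 1 owns the odd indices and block 2 owns the even indices. Each block knows the maps whose indices it owns. Define permutations of $\mathbb Z_M^2$ and a sequence of *pointers* by

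$$\sigma_s(z,z')=(z',\,z+h_s(z')),\qquad \pi_0=(0,0),\qquad \pi_s=\sigma_s(\pi_{s-1}).\tag{2.2}$$

This is the Feistel construction of a permutation from a map. Writing $\pi_s=(z_{s-1},z_s)$, we have $z_s=z_{s-2}+h_s(z_{s-1})$.

The next lemma is a version of the argument in [15].

**Lemma 2.1.** *Let $t<s\le N$. If a protocol with $t$ rounds of $B$ bits outputs a set $S\subset\mathbb Z_M$ with at most $r$ elements, then*

$$\Pr(z_s\in S)\le\frac rM+\frac{\eta}{2N}.\tag{2.3}$$

*Proof.* Fix the random source and continue the protocol with empty rounds. Let $H_j$ consist of the messages of rounds $1,\dots,j$ together with $z_1,\dots,z_j$.

Each item added at step $j$ is a function of $H_{j-1}$ and the data of one block. By induction, the data of the two blocks remain independent conditionally on $H_j$. The same holds when only some of the items of step $j$ have been added.

Let $\Delta_j$ be the expected total variation distance between the law of $z_{j+1}$ given $H_j$ and the uniform law. Then $\Delta_0=0$.

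For $1\le j<N$, let $H'$ consist of $H_{j-1}$ and the message sent in round $j$ by the owner of $h_{j+1}$. The remaining items of $H_j$, including $z_j$, come from the other block. Conditional independence gives two facts:

* the law of $h_{j+1}$ given $H_j$ equals its law given $H'$;
* the law of $z_j$ given $H'$ equals its law given $H_{j-1}$.

Let $D(H',z)\in[0,1]$ be the distance from uniform of the law of $h_{j+1}(z)$ given $H'$. Since $H_j$ determines $z_{j-1}$ and $z_j$, the two facts imply

$$\Delta_j=\mathbb E\,D(H',z_j)\le\Delta_{j-1}+\frac1M\sum_z\mathbb E\,D(H',z).\tag{2.4}$$

The values $h_{j+1}(z)$ are independent. Hence their mutual informations with $H'$ sum to at most the entropy of $H'$, which is at most $N(B+\log_2M)$ bits. By the inequalities of Pinsker and Jensen, the last term of (2.4) is at most $\sqrt{N(B+\log_2M)/M}$. Using $B+\log_2M\le2B\sqrt M$ and (2.1), we get

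$$\Delta_{s-1}\le N\sqrt{2NB}\,M^{-1/4}\le\frac{\eta}{2N}.$$

Finally, $S$ is determined by $H_{s-1}$. □

**Lemma 2.2.** (1) *There are vectors $c_\pi\in\{\pm1\}^d$, $\pi\in\mathbb Z_M^2$, such that the unit vectors $v_\pi=c_\pi/\sqrt d$ satisfy $|\langle v_\pi,v_{\pi'}\rangle|\le\eta$ for $\pi\ne\pi'$.*

(2) *Consider unit vectors in an inner product space whose pairwise inner products lie in $[-\eta,\eta]$. For any $w$, fewer than $1/\eta$ of them satisfy $\langle w,v\rangle^2>2\eta\langle w,w\rangle$.*

*Proof.* (1) Choose all signs independently at random. By Hoeffding's inequality, the failure probability is at most $M^4e^{-d\eta^2/2}<1$.

(2) Suppose that $r\ge1$ of the vectors satisfy the inequality. Their Gram matrix has norm at most $1+(r-1)\eta$. Thus $2\eta r<1+(r-1)\eta$, which gives $r<1/\eta$. □

The vectors $c_\pi$ are fixed from now on and are public.

## 3. Separable Augmented Lagrangian Algorithm

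We consider the resource-sharing problem

$$\min\Big\{\sum_{i=1}^pf_i(x_i):\ \sum_{i=1}^px_i=0,\ x_i\in\mathbb R^m\Big\},\tag{SP}$$

where the closed proper convex function $f_i$ is the private data of block $i$.

For $\lambda>0$, let $W$ be the space of pairs $w=(y,u)$, where $y=(y_1,\dots,y_p)$ is an allocation with $\sum_iy_i=0$ and $u\in\mathbb R^m$ is a price vector. We use the inner product whose norm is

$$\|w\|^2=\lambda\sum_{i=1}^p|y_i|^2+\frac p\lambda|u|^2=\frac1\lambda\sum_{i=1}^p|\lambda y_i\pm u|^2.\tag{3.1}$$

A primal-dual solution is a point $w^*=(x^*,u^*)\in W$ with $u^*\in\partial f_i(x_i^*)$ for all $i$. Unless stated otherwise, we assume the following.

(A1) Each $f_i$ is $C^\infty$ and $\mu I\preceq\nabla^2f_i\preceq LI$, where $0<\mu<L$ are public. We take $\lambda=\sqrt{\mu L}$.

(A2) $\|w^*\|\le1$.

Under (A1) the solution exists and is unique. Assumption (A2) only fixes the scale. With $\kappa=L/\mu$, put

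$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\qquad q^2=\frac{L+\mu-2\lambda}{L+\mu+2\lambda}.\tag{3.2}$$

**Algorithm 3.1** (over-relaxed SALA).

*Step 1.* Set $w^0=(y^0,u^0)=0$.

*Step 2.* Each block computes and publishes

$$x_i^{k+1}=\arg\min_x\Big\{f_i(x)-\langle u^k,x\rangle+\frac\lambda2|x-y_i^k|^2\Big\}.$$

*Step 3.* With $\delta^{k+1}=p^{-1}\sum_ix_i^{k+1}$, set

$$y_i^{k+1}=2(x_i^{k+1}-\delta^{k+1})-y_i^k,\qquad u^{k+1}=u^k-2\lambda\delta^{k+1},$$

and return to Step 2.

We write $w^{k+1}=Tw^k$. One iteration takes one round. Ordinary SALA iterates $(I+T)/2$, and Algorithm 3.1 is its Peaceman–Rachford form. The following rate is classical [18, 19].

**Proposition 3.2.** *For closed proper convex blocks and any $\lambda>0$, the map $T$ is nonexpansive and its fixed points are the primal-dual solutions. Under (A1) it is a $q$-contraction. Under (A1) and (A2), $\|w^t-w^*\|\le q^t$.*

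*Proof.* Let $(y^+,u^+)=T(y,u)$, and let $x_i$ solve the subproblem. Then $g_i=u-\lambda(x_i-y_i)$ belongs to $\partial f_i(x_i)$, and

$$\lambda x_i+g_i=\lambda y_i+u,\qquad \lambda x_i-g_i=\lambda y_i^+-u^+.\tag{3.3}$$

The point $(y,u)$ is fixed exactly when $x_i=y_i$ for all $i$, that is, when $u\in\partial f_i(y_i)$ for all $i$.

Take differences between two inputs. Monotonicity gives $|\lambda\Delta x_i-\Delta g_i|\le|\lambda\Delta x_i+\Delta g_i|$. Under (A1), $\Delta g_i$ is the image of $\Delta x_i$ under a symmetric matrix with spectrum in $[\mu,L]$. The inequality then holds with the factor $\max_{a\in[\mu,L]}|\lambda-a|/(\lambda+a)=q$. Square, sum over $i$, and use (3.1) and (3.3). □

**Remark 3.3.** Rounding errors $\xi_i$ in the published vectors change $Tw$ by a vector of norm $2(\lambda\sum_i|\xi_i|^2)^{1/2}$. The iterates are bounded. Hence, for fixed $p,\mu,L,t$, messages of $O(m\log m)$ bits give an error of at most $q^t+1/m$.

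**Remark 3.4.** Problem (SP) can be put in the inequality form used in [2]. Add to every $f_i$ the same linear function, with all coefficients larger than $\sqrt\lambda$. This shifts the optimal price, which becomes positive by (A2), and leaves $x^*$ unchanged. The constraint can then be replaced by $\sum_ix_i\ge0$, which satisfies Slater's condition.

## 4. Complexity Analysis

We use the interpolation theorem of Taylor, Hendrickx and Glineur [16]. Let $(X_a,G_a,F_a)$ be finitely many triples, and write $\Delta X=X_a-X_b$ and $\Delta G=G_a-G_b$. There is a $\mu$-strongly convex function $F$ with $L$-Lipschitz gradient, $F(X_a)=F_a$ and $\nabla F(X_a)=G_a$ if and only if, for all $a,b$,

$$F_a-F_b-\langle G_b,\Delta X\rangle\ge\frac{|\Delta G|^2+\mu L|\Delta X|^2-2\mu\langle\Delta G,\Delta X\rangle}{2(L-\mu)}.\tag{4.1}$$

Let $p$ be even and $m\ge Nd$. Divide the first $Nd$ coordinates into $N$ *layers* of dimension $d$.

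For a layer $s$ and a pointer $\pi$, let $\omega_{s,\pi}\in W$ vanish outside layer $s$, and define it on that layer by

$$y_i=\frac{(-1)^{i+s+1}v_\pi}{\sqrt{2p\lambda}},\qquad u=\frac{\lambda v_\pi}{\sqrt{2p\lambda}}.$$

The inner product of $\omega_{s,\pi}$ and $\omega_{s,\pi'}$ in $W$ is $\langle v_\pi,v_{\pi'}\rangle$. Put

$$\theta=(1-\eta)q,\qquad a_s=\theta^s\Big(\sum_{j=1}^N\theta^{2j}\Big)^{-1/2},\qquad \widehat w=\sum_{s=1}^Na_s\,\omega_{s,\pi_s}.\tag{4.2}$$

The unit vector $\widehat w$ records all the pointers. The next proposition shows that the blocks can make it the solution, to any precision, without communicating.

**Proposition 4.1.** *For every $\zeta>0$, each choice of $h_1,\dots,h_N$ can be assigned an instance of (SP) satisfying (A1) and (A2), such that*

(i) *$f_i$ depends only on the maps $h_s$ with $s\equiv i\pmod2$;*

(ii) *$\|w^*-\widehat w\|\le\zeta$.*

*Proof.* Put $\alpha_s=a_s/\sqrt{2p\lambda}$. For $2\le s\le N$ and every $\pi\in\mathbb Z_M^2$, prescribe the following data on the pair of layers $(s-1,s)$:

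$$X_\pi=(\alpha_{s-1}v_\pi,\,-\alpha_sv_{\sigma_s(\pi)}),\qquad G_\pi=\lambda(\alpha_{s-1}v_\pi,\,\alpha_sv_{\sigma_s(\pi)}),\qquad F_\pi=0.\tag{4.3}$$

We check (4.1). For $\pi\ne\pi'$, let

$$U=\alpha_{s-1}^2|v_\pi-v_{\pi'}|^2,\qquad V=\alpha_s^2|v_{\sigma_s(\pi)}-v_{\sigma_s(\pi')}|^2.$$

Since all the $v_\pi$ are unit vectors,

$$|\Delta X|^2=U+V,\qquad|\Delta G|^2=\lambda^2(U+V),$$

$$\langle\Delta G,\Delta X\rangle=\lambda(U-V),\qquad-\langle G_{\pi'},\Delta X\rangle=\frac\lambda2(U-V).$$

Thus (4.1) reads $(L+\mu)(U-V)\ge2\lambda(U+V)$. By (3.2), this is $V\le q^2U$. It holds by Lemma 2.2(1), because

$$\frac VU\le\theta^2\,\frac{1+\eta}{1-\eta}=(1-\eta^2)q^2.$$

Let $F^{(s)}$ be an interpolating function, chosen as a function of $h_s$ alone. At the two ends define

$$F^{(1)}(x)=\frac\lambda2|x|^2+2\lambda\alpha_1\langle v_{\pi_1},x\rangle\quad\text{on layer }1,$$

$$F^{(N+1)}(x)=\frac\lambda2|x|^2\quad\text{on layer }N.$$

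The first of these depends only on $h_1$.

Let $f_i$ be the sum of the $F^{(s)}$ with $1\le s\le N+1$ and $s\equiv i\pmod 2$, plus $\frac\lambda2|\cdot|^2$ on the unused coordinates. Every coordinate occurs in exactly one summand. Hence $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and (i) holds.

Write $\widehat w=(\widehat x,\widehat u)$. For $2\le s\le N$ with $s\equiv i\pmod 2$, the restrictions of $\widehat x_i$ and $\widehat u$ to layers $(s-1,s)$ are $X_{\pi_{s-1}}$ and $G_{\pi_{s-1}}$. At the ends,

$$\nabla F^{(1)}(-\alpha_1v_{\pi_1})=\lambda\alpha_1v_{\pi_1},\qquad\nabla F^{(N+1)}(\alpha_Nv_{\pi_N})=\lambda\alpha_Nv_{\pi_N}.$$

Therefore $\nabla f_i(\widehat x_i)=\widehat u$ for all $i$, and $\widehat w$ is the solution.

It remains to make the functions $C^\infty$. We may assume $\zeta<1$. Multiply all the $\alpha_s$ by $1-\zeta/2$, so that the solution becomes $(1-\zeta/2)\widehat w$. Then convolve each $f_i$ with a centered Gaussian of small variance. The resulting functions satisfy (A1).

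The convolution changes each gradient uniformly by at most a number $\xi$, which tends to zero with the variance. By strong convexity, the optimal allocation moves by at most $\sqrt p\,\xi/\mu$. The price therefore moves by at most $\xi+L\sqrt p\,\xi/\mu$. For small variance the solution moves by at most $\zeta/2$ in $W$. This gives both (A2) and (ii). □

**Theorem 4.2.** *Let $p$ be even, $0<\mu<L$, $t\ge0$ and $\eta\in(0,1/4]$. Put $N=t+\lceil\sqrt\kappa\ln(1/\eta)\rceil$, and suppose that*

$$m\ge CN\eta^{-2}\ln(NB/\eta).\tag{4.4}$$

*For every protocol with $t$ rounds of $B$ bits and output $w\in W$, there is an instance of (SP) satisfying (A1) and (A2) on which*

$$\|w-w^*\|\ge(1-\eta)^{t+2}q^t\tag{4.5}$$

*with probability at least $1-\eta$.*

*Proof.* By (2.1) and (4.4), $m\ge Nd$. Run the protocol on the random instance of Proposition 4.1. By (i), one party can simulate all odd blocks and another all even blocks. Thus Lemma 2.1 applies.

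Let $w_s$ be the part of the output in layer $s$. By Lemma 2.2(2), fewer than $1/\eta$ pointers $\pi$ satisfy $\langle w_s,\omega_{s,\pi}\rangle^2>2\eta\|w_s\|^2$. Apply Lemma 2.1 to the set of their second coordinates, for each $s>t$. Except with probability $N/(\eta M)+\eta/2\le\eta$, we obtain

$$\langle w_s,\omega_{s,\pi_s}\rangle^2\le2\eta\|w_s\|^2\qquad(t<s\le N).$$

On this event, for $t<s\le N$,

$$\|w_s-a_s\omega_{s,\pi_s}\|^2\ge\|w_s\|^2-2a_s\sqrt{2\eta}\,\|w_s\|+a_s^2\ge(1-2\eta)a_s^2.$$

Since $\theta\le q\le e^{-2/\sqrt\kappa}$, the choice of $N$ gives $\theta^{2(N-t)}\le\eta^4$. Consequently,

$$\|w-\widehat w\|^2\ge(1-2\eta)\,\theta^{2t}\,\frac{1-\theta^{2(N-t)}}{1-\theta^{2N}}\ge(1-2\eta)(1-\eta^4)\,\theta^{2t}.$$

For $0<\eta\le1/4$ we have

$$(1-2\eta)(1-\eta^4)>1-\tfrac52\eta\ge(1-\eta)^4.$$

So (4.5) follows if $\zeta$ was chosen small enough. Averaging over the maps $h_s$ yields a fixed instance with the stated probability. □

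Let $e_t(m,B)$ be the infimum of the numbers $\varepsilon$ with the following property: some protocol with $t$ rounds of $B$ bits achieves $\|w-w^*\|\le\varepsilon$ with probability at least $2/3$ on every instance satisfying (A1) and (A2).

**Theorem 4.3.** *Fix an even $p$, numbers $0<\mu<L$, and $t\ge0$. If $B_m\ge m^2$ and $\ln B_m=o(m)$, then*

$$\lim_{m\to\infty}e_t(m,B_m)=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^t.\tag{4.6}$$

*Algorithm 3.1, with rounded messages, attains this limit.*

*Proof.* Proposition 3.2 and Remark 3.3 give the upper bound. For each fixed $\eta$, condition (4.4) holds for all large $m$. Hence the lower limit is at least $(1-\eta)^{t+2}q^t$. Let $\eta\to0$. □

**Corollary 4.4.** *Let $p$ be even, and consider protocols with $B$ bits per round.*

(1) *Let $\kappa\ge4$, $0<\varepsilon\le1/2$ and $m\ge C\kappa^{3/2}\ln^2(\kappa B/\varepsilon)$. Achieving $\|w-w^*\|\le\varepsilon$ with probability $2/3$ on all instances satisfying (A1) and (A2) takes more than $\frac1{10}\sqrt\kappa\ln(1/\varepsilon)$ rounds.*

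(2) *Let $\lambda>0$, $t\ge1$ and $m\ge Ct^3\ln^2(2tB)$. For every protocol with $t$ rounds, there is a convex instance satisfying (A2) on which*

$$\|w-Tw\|\ge\frac1{3(t+1)}$$

*with probability at least $3/4$.*

*Proof.* (1) Take $\eta=1/(4\sqrt\kappa)$. If $t\le\frac1{10}\sqrt\kappa\ln(1/\varepsilon)$, then (4.4) holds. The right side of (4.5) is at least

$$\tfrac34e^{-3t/\sqrt\kappa}\ge\tfrac34\varepsilon^{0.3}>\varepsilon.$$

(2) Take $\mu=\lambda/(2t+1)$, $L=\lambda(2t+1)$ and $\eta=1/(20(t+2))$. Then $q=t/(t+1)$ and (4.4) holds. Since $T$ is a $q$-contraction, Theorem 4.2 gives

$$\|w-Tw\|\ge(1-q)\|w-w^*\|\ge\frac{0.95}{e(t+1)}\ge\frac1{3(t+1)}.\qquad\square$$

Both orders are sharp. For (1) this follows from Proposition 3.2. For (2), consider Halpern's iteration $w^{k+1}=\frac{k+1}{k+2}Tw^k$ from $w^0=0$. Lieder [20] proved that $\|w^t-Tw^t\|\le2\|w^*\|/(t+1)$ for every nonexpansive $T$ with a fixed point $w^*$.

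**Remark 4.5.** Replacing each $f_i$ by $\rho^2f_i(\cdot/\rho)$ preserves (A1) and multiplies $w^*$ by $\rho$. Thus (4.5), measured relative to the initial error bound, persists when any finite number of derivatives of order at least three are required to be uniformly small. This does not conflict with the local superlinear convergence of Newton's method, because the instance depends on $t$.

## 5. Separable Linear Programs

We now study the dependence on $m$ alone, with $m\ge2$. In this section the layers are numbered $0,\dots,N$. Call a pointer *odd* or *even* according to the parity of its second coordinate.

Since $M$ is even, Lemma 2.1 with $r=M/2$ shows that

$$\text{a protocol with }N-1\text{ rounds guesses the parity of }\pi_N\text{ with probability at most }5/8.\tag{5.1}$$

Consider first

$$\mathrm{OPT}=\min\{\|x_1\|_1+\|x_2\|_1:\ A_1x_1+A_2x_2=b\}.\tag{LP}$$

Block $i$ knows $A_i$, and $b\ne0$ is public. All entries lie in $\{0,\pm1\}$. The matrix $[A_1\ A_2]$ has $m$ rows, rank $m$, and at most $n$ columns, where $n$ is public. The task is to output a number in $[\mathrm{OPT}/2,\,2\,\mathrm{OPT}]$.

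**Theorem 5.1.** (1) *Suppose that a protocol with $t$ rounds of $B$ bits performs this task with probability at least $2/3$ on all instances with at most $(mB)^C$ columns. Then*

$$t+1\ge c_0\left(\frac m{\ln(mB)}\right)^{1/3}.$$

(2) *A deterministic protocol performs the task in $O(m^{1/3}\ln^2n)$ rounds of $(m\ln n)^{O(1)}$ bits.*

The upper bound adapts the ball-acceleration technique of [21], which was combined with Lewis weights for regression in [22]. We include a proof to show that the bounds match in the same model.

*Proof of (1).* Put $N=t+1$ and $\eta=1/(10(N+1))$. If the claimed inequality fails and $c_0$ is small, then $(N+1)d\le m$.

Write $c_\pi^{(s)}$ for $c_\pi$ placed in layer $s$, and take $b=c_{\pi_0}^{(0)}$. For $1\le s\le N$, the owner of $h_s$ receives the columns

$$c_\pi^{(s-1)}-c_{\sigma_s(\pi)}^{(s)},\qquad\pi\in\mathbb Z_M^2.$$

Block 1 also receives $c_\pi^{(N)}$ for every odd $\pi$, and the $m$ coordinate vectors. There are at most $(mB)^C$ columns.

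If $\pi_N$ is odd, then $b$ is a telescoping sum of $N+1$ columns. Hence $\mathrm{OPT}\le N+1$.

If $\pi_N$ is even, put $u=d^{-1}\sum_{s=0}^Nc_{\pi_s}^{(s)}$, so that $\langle b,u\rangle=1$. A link column with $\pi=\pi_{s-1}$ is orthogonal to $u$. For every other link column we also have $\sigma_s(\pi)\ne\pi_s$, because $\sigma_s$ is a permutation. Its inner product with $u$ is therefore at most $2\eta$ in absolute value. The same bound holds for the remaining columns. By weak duality,

$$\mathrm{OPT}\ge\frac1{2\eta}=5(N+1).$$

An estimate within a factor of two thus determines the parity of $\pi_N$, contrary to (5.1). □

*Proof of (2).* Let $\mathcal A_i$ list the columns of $A_i$ and their negatives, and let $\mathcal A$ be the combined list. Put $\Phi(u)=\max_{a\in\mathcal A}\langle a,u\rangle$. By duality,

$$1/\mathrm{OPT}=\min\{\Phi(u):\langle b,u\rangle=1\}.$$

*Normalization.* By John's theorem [23], the minimum-volume ellipsoid containing $\mathcal A_i$, taken in its span, lies in $\sqrt m\operatorname{conv}\mathcal A_i$. It is determined by at most $m(m+1)/2$ pairs of contact points. In the first round each block publishes these columns.

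Choose coordinates in which the sum of the squared support functions of the two ellipsoids is $|u|^2$. Then

$$\Phi(u)\le|u|\le\sqrt{2m}\,\Phi(u).$$

In these coordinates, $|a|\le1$ for $a\in\mathcal A$, and $|b|\le\mathrm{OPT}\le\sqrt{2m}\,|b|$. Put

$$\ell=\ln(2n),\qquad R=10\ell\sqrt{2m},\qquad\tau=R^{-2/3},\qquad\xi=\frac{\tau}{4(R+3)},$$

$$G(u)=\ln\sum_{a\in\mathcal A}e^{\langle a,u\rangle}-11\ell.$$

The function $G$ is convex and satisfies $\Phi-11\ell\le G\le\Phi-10\ell$.

*A local model in one round.* Let $x$ be a public point with $|x|\le R^{O(1)}$. Block $i$ forms $Z_i=\sum_{a\in\mathcal A_i}e^{\langle a,x\rangle}$ and the distribution with weights $e^{\langle a,x\rangle}/Z_i$.

There is a list of $(m/\xi)^{O(1)}$ signed columns whose empirical distribution reproduces $\mathbb E\,e^{\langle a,v\rangle}$ and $\mathbb E\,ae^{\langle a,v\rangle}$ within $\xi/C$ for all $|v|\le1$. This follows from Hoeffding's inequality on a net, since both integrands are bounded and Lipschitz on the unit ball.

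Each block publishes such a list, in the original coordinates, together with $\ln Z_i$ to within $\xi/C$. Substituting these data in $G$ gives a smooth function $\widetilde G$. Its value and gradient differ from those of $G$ by at most $\xi$ on the unit ball about $x$.

*A test.* Let $0<\gamma\le R|b|$ and $\Pi=\{u:\langle b,u\rangle=\gamma\}$. Start with $y=z$ equal to the point of least norm in $\Pi$, and with $\Gamma=R\ge G(y)$.

While $\Gamma>1$, put $x=(1-\tau)y+\tau z$ and obtain $\widetilde G$. Let $x'$ minimize $\widetilde G$ over $\{u\in\Pi:|u-x|\le1\}$, and take one of two steps:

(a) if $\widetilde G(x')+\xi\le(1-\tau/2)\Gamma$, replace $y$ by $x'$ and $\Gamma$ by $(1-\tau/2)\Gamma$;

(b) otherwise, replace $z$ by $z+(x'-x)/\tau$.

The test accepts if $\Gamma\le1$ within $CR^{2/3}\ln R$ rounds. All points $x$ used in that time have norm $R^{O(1)}$. The inequality $G(y)\le\Gamma$ is preserved, so acceptance implies $\gamma\le12\ell\,\mathrm{OPT}$.

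Conversely, suppose that $\gamma\le10\ell\,\mathrm{OPT}$. Then some $u^*\in\Pi$ has $G(u^*)\le0$ and $|u^*|\le R$. Initially $|u^*-z|\le R$, and we show that step (b) decreases this distance.

Put $v=(1-\tau)y+\tau u^*$. Then $G(v)\le(1-\tau)\Gamma$ and $|v-x'|\le1+R$. In case (b), convexity of $G$ gives

$$\langle\nabla\widetilde G(x'),v-x'\rangle\le G(v)-G(x')+\xi(1+R)\le-\frac{\tau\Gamma}2+\xi(R+3)<0.$$

So the gradient of $\widetilde G$ along $\Pi$ is nonzero at $x'$. By optimality of $x'$, the vector $\nu=x'-x$ has norm one and points opposite to that gradient. Hence $\langle\nu,v-x'\rangle>0$, which is equivalent to

$$\langle\nu,u^*-z\rangle>1/\tau.$$

Step (b) therefore reduces $|u^*-z|^2$ by more than $\tau^{-2}$. It occurs at most $\tau^2R^2=R^{2/3}$ times. Step (a) occurs at most $1+2\tau^{-1}\ln R$ times. Thus the test accepts.

Finally, run the tests in parallel for all $\gamma=10\ell|b|(3/2)^j\le R|b|$, $j\ge0$. The largest accepted value satisfies

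$$\tfrac23\,\mathrm{OPT}\le\frac{\gamma}{10\ell}\le\tfrac65\,\mathrm{OPT}.$$

Since $n\ge m$, the number of rounds is $O(m^{1/3}\ln^2n)$. □

Higher accuracy forces more rounds. In the last theorem, block $i$ knows a nonempty polytope $P_i\subset[-1,1]^m$ given by at most $(mB)^C$ inequalities. The coupled system is $x_i\in P_i$, $x_1-x_2=0$.

**Theorem 5.2.** *Let $m\ge36$ and $0<\varepsilon\le m^{-3}$. Suppose that a protocol with $t$ rounds of $B$ bits distinguishes $P_1\cap P_2\ne\emptyset$ from $\operatorname{dist}(P_1,P_2)\ge\varepsilon$ with probability at least $2/3$. Then*

$$t+1\ge c_0\min\left\{\left(\frac{m\ln^2(1/\varepsilon)}{\ln(mB)}\right)^{1/3},\ \frac m{\ln(mB)}\right\}.\tag{5.2}$$

*Deciding exactly whether the polytopes meet requires $t+1\ge c_0m/\ln(mB)$, even when all coefficients are integers of magnitude $O(\ln(mB))$.*

*Proof.* Put $N=t+1$ and

$$\eta=\min\Big\{\frac14,\ \frac{\ln(1/\varepsilon)}{8N}\Big\}.$$

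If (5.2) fails and $c_0$ is small, then $(N+1)d\le m$ by (2.1).

Define the affine functions $D_{s,\pi}(x)=1-\langle c_\pi^{(s)},x\rangle/d$. Consider the following groups of inequalities, indexed by $s=0,\dots,N+1$:

$$\begin{aligned}
s=0:&\quad D_{0,\pi_0}(x)\le0,\\
1\le s\le N:&\quad D_{s,\sigma_s(\pi)}(x)\le(1+4\eta)D_{s-1,\pi}(x)\quad\text{for all }\pi,\\
s=N+1:&\quad D_{N,\pi}(x)\ge1/2\quad\text{for all odd }\pi.
\end{aligned}\tag{5.3}$$

Within the cube, the odd groups define $P_1$ and the even groups define $P_2$.

The point $\widehat x=\sum_sc_{\pi_s}^{(s)}$ satisfies groups $0,\dots,N$. Indeed, for $\pi=\pi_{s-1}$ both sides of the link inequality vanish. For any other $\pi$, its left side is at most $1+\eta$, and its right side is at least $(1+4\eta)(1-\eta)\ge1+\eta$.

The origin satisfies the last group, and the groups belonging to one block involve disjoint layers. Hence both polytopes are nonempty. If $\pi_N$ is even, then $\widehat x$ also satisfies the last group, so the polytopes meet.

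Suppose that $\pi_N$ is odd. Take $x\in P_1$ and $x'\in P_2$, and put $r=|x-x'|$. Each $D_{s,\pi}$ is $1$-Lipschitz. Let $\bar x$ be the midpoint of $x$ and $x'$, and put $\beta_s=D_{s,\pi_s}(\bar x)$. Then

$$\beta_0\le\frac r2,\qquad\beta_s\le(1+4\eta)\beta_{s-1}+\frac{3r}2,\qquad\beta_N\ge\frac12-\frac r2.$$

It follows that $1/2\le3Ne^{4\eta N}r$. Now $e^{4\eta N}\le\varepsilon^{-1/2}$ and $6N\le6m\le\varepsilon^{-1/2}$, so $r\ge\varepsilon$. The protocol therefore determines the parity of $\pi_N$, contrary to (5.1).

For the exact problem, take $\eta=1/4$. The same argument shows that the polytopes meet if and only if $\pi_N$ is even. Here $d=O(\ln(mB))$, and multiplying (5.3) by $2d$ gives integer coefficients of the stated size. □

Clarkson's algorithm decides exact feasibility of $n$ inequalities in $O(m\ln n)$ expected rounds, exchanging $O(m^2)$ inequalities per round [13, 24]. The last assertion of Theorem 5.2 is therefore sharp up to logarithmic factors when $n$ and $B$ are sufficiently large polynomials in $m$. We do not claim that (5.2) is sharp at intermediate accuracies, or that the dimension in (4.4) is the smallest possible.
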